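# The Price of an Unknown Horizon in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian optimization on $[0,1]^d$ with a smooth Gaussian process prior and noise variance $\sigma^2$, when the time horizon $T$ is unknown. Scarlett (2018) handled an unknown horizon by doubling, which costs a constant factor. We show that such a factor is unavoidable, and we characterize it. On sample paths with a nondegenerate interior maximum, the best expected cumulative regret is asymptotically $\kappa_d\sigma\sqrt T$ without the horizon, against $d\sigma\sqrt T$ with it. The constant $\kappa_d$ is the value of a control problem and does not depend on the kernel. We prove that $\kappa_d\ge 3d/\sqrt8$ for all $d$, that $1.06<\kappa_1\le1.15$, and that $\kappa_d=\sqrt2\,(d-\sqrt d)+o(\sqrt d)$.

## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function $f$, modeled as a Gaussian process (GP), from noisy evaluations at sequentially chosen points $x_1,x_2,\dots$. Performance is usually measured by the cumulative regret
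$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_x f(x)-f(x_t).$$

For smooth priors in one dimension, Scarlett (2018) proved that the best regret is $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$, and asked for sharper constants. His algorithm is told $T$, and he removes this requirement with a doubling trick. We ask how far the resulting horizon-free guarantee can be improved.

An algorithm that knows $T$ can do all of its exploration at the start. Without $T$, the natural approach is to perturb the current estimate of the maximizer by shrinking amounts, which appears to lose a factor $\sqrt2$. However, the estimate itself moves, and following it yields information at no extra cost. An algorithm can even exaggerate this motion on purpose. The difficulty is to determine how much can be gained in this way.

### 1.1 Related Work

Srinivas et al. (2010) bounded the regret of GP-UCB through the information gain. Building on Scarlett (2018), Iwazaki (2025) obtained $\sqrt T$ regret up to logarithms for GP-UCB with sufficiently smooth kernels. For the squared exponential (SE) kernel, Zheng (2026) gives Bayesian regret $O(\sqrt T\log\log T)$ alongside an $\Omega(\sqrt T)$ lower bound. These results do not resolve constant factors.

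Locally quadratic objectives have been studied since Kiefer and Wolfowitz (1952). Pearlmutter (2005) used a Cramér–Rao argument to obtain the order $\sqrt T$ for one-dimensional quadratics; see also Cope (2009). Shamir (2013) established the order $d\sqrt T$ for smooth strongly convex problems. In dynamic pricing, den Boer and Zwart (2014) and Keskin and Zeevi (2014) measure information by the spread of the queries about their mean, and keep this spread above a floor. We use both ideas.

The factor $\sqrt2$ between tapered and horizon-aware exploration schedules appears, for a reduced objective, in Proposition 5 of arXiv:2612.11287. For prediction with two experts, Harvey et al. (2020) found the exact price of an unknown horizon. We know of no earlier lower bound that separates the two settings for all adaptive algorithms in noisy BO with smooth priors.

Our reduction follows Le Cam's local asymptotic method (van der Vaart, 1998), which Kuang and Wager (2024) and Adusumilli (2025) apply to finite-armed bandits. Geometric restarts with a random phase are standard in online algorithms (Kao et al., 1996).

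### 1.2 Our Results and Their Implications

**Main Results (Informal).** *For smooth priors, including the SE kernel and the Matérn kernel with $\nu>2$, the best horizon-free regret at a nondegenerate interior maximum is $\kappa_d\sigma\sqrt T$ to leading order, where*
$$\frac{3d}{\sqrt8}\le\kappa_d\le\sqrt2\,d,\qquad \kappa_1\le1.15,\qquad \kappa_d=\sqrt2\,(d-\sqrt d)+o(\sqrt d).$$

With a known horizon the constant is $d$ (Section 4.4). This has the following consequences.

- On these sample paths, Scarlett's $\sqrt{\log T}$ factor can be removed without knowing the horizon or the kernel. Knowing the kernel does not improve the leading constant.
- No replacement for the doubling trick is lossless. The unavoidable loss is between 6% and 15% in one dimension, and it tends to $\sqrt2-1\approx41\%$ as $d$ grows.
- In high dimension, the motion of the estimate saves the regret of $(1+o(1))\sqrt d$ coordinates, and no algorithm saves more.

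Throughout, $T\to\infty$ with $d$ and $\sigma$ fixed. The limit $d\to\infty$ concerns only the constant $\kappa_d$. The upper bound is in Section 3 and the lower bound in Section 4.

## 2 Problem Setup

### 2.1 Bayesian Optimization

The domain is $D=[0,1]^d$, and $f$ is a centered GP. In round $t$, the algorithm selects $x_t\in D$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$ is known. Algorithms may be randomized. An *anytime* algorithm is one that does not depend on $T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

### 2.2 Technical Assumptions

We call $f\in C^2(D)$ *regular* if it has a unique maximizer $x^*$, this point is interior, and $H=-\nabla^2f(x^*)$ is positive definite. This is the analogue of the locally quadratic condition in Scarlett's lower bound. Our upper bound holds for every regular function. The lower bound uses one assumption on the prior.

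**Assumption 1.** The sample paths lie in $C^2(D)$, and the reproducing kernel Hilbert space $\mathcal H$ of the kernel is dense in $C^2(D)$.

The prior then has full support (Bogachev, 1998, Theorem 3.6.1), so the open set of regular functions has positive probability.

The assumption holds for every stationary kernel with $C^2$ paths and a positive spectral density $p$, including SE and Matérn with $\nu>2$. Indeed, a functional $\lambda\in C^2(D)^*$ that vanishes on $\mathcal H$ satisfies
$$0=\operatorname{Var}\lambda(f)=\int|\lambda(e^{i\omega\cdot x})|^2p(\omega)\,d\omega.$$
Hence $\lambda(e^{i\omega\cdot x})=0$ for all $\omega$. Differentiating at $\omega=0$ shows that $\lambda$ vanishes on polynomials, so $\lambda=0$.

### 2.3 The Limiting Problem

Set $a=\sqrt2$. Let $\theta\sim N(0,I_d/a)$ and $\mu\sim N(0,1)$ be independent. They describe the quadratic $w\mapsto\mu+\theta\cdot w-|w|^2/2$, whose maximizer is $\theta$.

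For an integer $N\ge2$, a *policy* $\pi$ uses a fixed finite partition of the time interval $[1,N]$. On an interval of length $\Delta$, it chooses a *center* $c\in\mathbb R^d$ and a *probe* $G\in\mathbb R^{d\times d}$, using past observations and possibly randomization. It then observes
$$Y=\mu+\theta\cdot c+N(0,1/\Delta),\qquad Y'=G\theta+N(0,I/\Delta),$$
with independent noises. The probe represents symmetric queries around the center. Define
$$L_\pi(\tau)=\frac12\int_1^\tau\mathbb E\big[|c_t-\theta|^2+\|G_t\|^2\big]dt,\qquad J_\pi=\int_1^N\frac{2}{\sqrt t}\,dL_\pi(t),$$
and
$$J(N)=\inf_\pi J_\pi,\qquad \kappa_d=\liminf_{N\to\infty}\frac{J(N)}{\log N}.$$

The problem has a state-space form in the logarithmic time $s=\log t$. After rescaling, $V$ is the posterior precision of $\theta$, $M$ is the average center minus the posterior mean, and $u$ is the current center minus the average center. With $Q=uu^\top+G^\top G$, the dynamics are
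$$dV=(Q-V/2)\,ds,\qquad dM=(M/4+u)\,ds-V^{-1}(u\,dW^0+G^\top dW),\tag{1}$$
started from $V_0=aI$ and $M_0=0$. Here $(W^0,W)$ is a Brownian motion in $\mathbb R^{1+d}$ on any filtered space. A *control* is a progressively measurable, square-integrable pair $(u,G)$. The running cost is
$$\ell=|M+u|^2+\|G\|^2+\operatorname{tr}V^{-1}.$$

**Lemma 1.** *$J(N)$ is the infimum of $\mathbb E\int_0^{\log N}\ell\,ds$ over controls. It is also the infimum of $J_\pi$ over bounded policies. Each bounded policy yields a bounded control with $dL_\pi=\frac12e^{s/2}\,\mathbb E\ell\,ds$.*

The proof is in Appendix A. Let $\mathcal L$ be the generator of (1), and put $A=|M|^2+\operatorname{tr}V^{-1}$ and $\mathcal E=A+\operatorname{tr}V$. Then $\ell=A+2M\cdot u+\operatorname{tr}Q$, and Itô's formula gives
$$\mathcal L\operatorname{tr}F(V)=\operatorname{tr}[F'(V)(Q-V/2)],\qquad \mathcal LA=\tfrac12A+2M\cdot u,\qquad \mathcal L\mathcal E=\ell-\tfrac12\mathcal E.\tag{2}$$

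## 3 Upper Bound

**Theorem 1 (Upper Bound).**

*(i) For each $\epsilon>0$, there is an anytime algorithm, depending only on $(d,\sigma,\epsilon)$, such that every regular $f$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T\mid f]}{\sigma\sqrt T}\le\kappa_d+\epsilon.$$

*(ii) We have $\kappa_d\le\sqrt2\,d$, $\ \kappa_1\le1.15$, and $\kappa_d\le\sqrt2\,(d-\sqrt d)+o(\sqrt d)$.*

### 3.1 High-Level Description of the Algorithm

The algorithm restarts at geometrically spaced times, with a large ratio and a random phase. After each restart it locates the maximizer, estimates the Hessian, and imitates a policy for the limiting problem.

For large $d$, that policy probes just enough to keep $V\succeq aI$. Its center follows the posterior mean but overshoots each change, according to a causal filter. This motion supplies extra information in some directions, and those directions then need no probing for a while.

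### 3.2 Auxiliary Lemmas

The first lemma turns a policy into a BO procedure. It is proved in Appendix B.

**Lemma 2.** *There is a constant $C_d$, depending only on $d$, with the following property. For every bounded policy $\pi$ on $[1,N]$, there are BO procedures $\mathsf A_n$, $n\ge1$, such that for every regular $f$, the expected regret of the first $n(\tau-1)$ rounds of $\mathsf A_n$ is at most*
$$\sigma\sqrt n\,\big(C_d+L_\pi(\tau)+o(1)\big)$$
*as $n\to\infty$, uniformly in $\tau\in[1,N]$.*

The second lemma supplies the filter, and is proved in Appendix C. Define the increasing function
$$g(\lambda)=2\log(1+\lambda)-\frac{\lambda}{1+\lambda},\qquad\lambda\ge0.$$
Let $K_0$ be the $m\times m$ matrix with ones strictly below the diagonal and zeros elsewhere, and let $\Pi=I-\mathbf 1\mathbf 1^\top/m$.

**Lemma 3.** *For every $\epsilon>0$ and all sufficiently small $\delta>0$, there are $m$ and a strictly lower triangular $m\times m$ matrix $K$ with*
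$$\operatorname{tr}g(\delta^2K^\top\Pi K)-\delta^2\|K-K_0\|^2\ge(2-\epsilon)\delta m.$$

### 3.3 Proof of Theorem 1

**Restarts.** Fix $N$ and a bounded policy $\pi$. Draw $U$ uniformly from $[0,1]$ and set $T_k=\lfloor N^{k+U}\rfloor$. Query arbitrarily until $T_0$, and run $\mathsf A_{T_k}$ during rounds $T_k+1,\dots,T_{k+1}$.

Write $T=\tau N^{k+U}$ with $\tau\in(1,N]$. Summing Lemma 2 over the current and earlier stages gives, uniformly in $U$,
$$\frac{\mathbb E[R_T\mid f,U]}{\sigma\sqrt T}\le\frac1{\sqrt\tau}\Big(C_d+L_\pi(\tau)+\frac{C_d+L_\pi(N)}{\sqrt N-1}\Big)+o(1).$$
For fixed $T$, the variable $\log\tau$ is uniform on $(0,\log N]$. After integration by parts, the right side averages to $(2C_d+J_\pi)/\log N+o(1)$. Choosing $N$ and $\pi$ suitably proves (i).

The two feedback rules used next are continuous, grow at most linearly in $M$, and keep $V$ bounded below. Hence (1) has a non-exploding weak solution with square-integrable controls.

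**All dimensions.** Take $u=-M$ and $G=\sqrt{a/2}\,I$. Then $V\succeq aI$, so $\ell\le d(a/2+1/a)=\sqrt2\,d$.

**One dimension.** Write $y=|M|$ and take
$$Q=\max\{\tfrac56,\tfrac59y\}^2,\qquad u=-\operatorname{sgn}(M)\min\{1,10^4y\}\sqrt Q,\qquad G=\sqrt{Q-u^2}.$$
Since $Q\ge25/36$, we have $V\ge25/18$ at all times. Let $p(y)=0.53y+1.2y^2+0.68y^3$ and $\Psi=\int_0^{|M|}p-A$. This function is bounded below on $\{V\ge25/18\}$. By (2),
$$\ell+\mathcal L\Psi=Q+\frac{y^2}2+\frac1{2V}+p(y)\Big(\frac y4-|u|\Big)+\frac{Q\,p'(y)}{2V^2}.$$
The right side is largest at $V=25/18$. There are three ranges of $y$.

- For $10^{-4}\le y\le3/2$, it is at most $1.14985-0.009y-0.0003y^2-0.266y^3+0.17y^4\le1.14985$.
- For $y<10^{-4}$, the same bound holds after adding $\frac56p(10^{-4})<10^{-4}$.
- For $y\ge3/2$, it is at most $0.36+0.69y^2-0.174y^3-0.044y^4$. This polynomial peaks near $y=1.686$, where it is below $1.14$.

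Itô's formula with localization now gives $\mathbb E\int_0^S\ell\,ds\le1.15S+O(1)$. Thus $\kappa_1\le1.15$.

**Large dimensions: the policy.** Fix $\epsilon>0$, and take $\delta\le\epsilon$, $m$ and $K$ from Lemma 3. These do not depend on $d$. Let $h=2\delta/\sqrt d$. Use the grid times $e^{ih}$, and group the steps into blocks of $m$.

The policy keeps only part of its data. Given $\theta$ and the earlier kept data, each kept observation is Gaussian and linear in $\theta$, with a design determined by the earlier kept data. The posterior given the kept data is therefore some $N(\hat\theta,\Lambda^{-1})$. In this part of the proof, $V=\Lambda/\sqrt t$.

1. In a step from $t$ to $t'$, choose $(t'-t)G^\top G=(a\sqrt{t'}I-\Lambda)_+$ and keep $Y'$. This ensures $V\succeq aI$ at all grid times.
2. At the start of a block, let $\hat\theta_0$ be the posterior mean and let $\mathcal A=\ker(V-aI)$. Let $\xi_l$ be the projection onto $\mathcal A$ of the change in $\hat\theta$ during step $l$ of the block. In step $i$, use the center $c_i=\hat\theta_0+\sum_{l<i}K_{il}\xi_l$.
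3. At the end of a block, consider the differences between its $m$ observations $Y$. They do not involve $\mu$, and they carry precision $\Gamma=\sum_i\Delta_i(c_i-\bar c)(c_i-\bar c)^\top$. Here $\Delta_i$ are the step lengths and $\bar c$ is the $\Delta$-weighted mean. Keep these differences if $\Gamma\preceq(1+a\delta^2\|K\|^2)\sqrt t\,I$, where $t$ is the current time.

Rule 3 acts within $\mathcal A$, and raises at most $m$ eigenvalues of $V$ by a bounded amount. Each of them returns to $a$ within bounded logarithmic time. Hence $d-\dim\mathcal A=O(1/h)=O(\sqrt d)$ at all times.

**Large dimensions: the cost.** Given the kept data, the expectation of $|c-\theta|^2$ is $|c-\hat\theta|^2+\operatorname{tr}\Lambda^{-1}$. We use the potential $\operatorname{tr}F(V)$, where $F(v)=-a\,g(v/a-1)$. This function satisfies $F(a)=0$ and
$$1/v-vF'(v)/2=a.\tag{3}$$

First consider the probing and variance costs. In one step, an eigenvalue $v\ge a$ becomes $v^+=\max\{ve^{-h/2},a\}$. Its contribution to $J_\pi$ is at most
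$$(ae^{h/2}-v)_++\int_0^h\frac{e^{s/2}}v\,ds.$$
Let $h_1=\min\{h,2\log(v/a)\}$. By (3), $F(v^+)-F(v)=\int_0^{h_1}(a-e^{s/2}/v)\,ds$. The contribution plus this change in potential is thus at most
$$ah_1+(h-h_1)(a/2+1/a)+O(h^2)=ah+O(h^2),\tag{4}$$
with an absolute implied constant.

Next consider a block that starts at time $t$. Given the past, the $\xi_l$ are independent isotropic Gaussian vectors in $\mathcal A$, with variance $(1+o(1))h/(2a\sqrt t)$ per coordinate. Here $o(1)$ refers to $d\to\infty$ and is uniform over blocks.

The $\mathcal A$-component of $c_i-\hat\theta$ is $\sum_l(K-K_0)_{il}\xi_l$. Its expected cost over the block is
$$(1+o(1))\frac{dh^2}{2a}\|K-K_0\|^2=a\delta^2\|K-K_0\|^2+o(1).$$
The orthogonal component costs $O(m^2h^2(d-\dim\mathcal A))=o(1)$.

By the law of large numbers, the Gram matrix of the $\xi_l$ is $\frac{dh}{2a\sqrt t}(I_m+o_P(1))$. So the $m$ largest eigenvalues of $\Gamma/\sqrt t$ converge in probability to those of $a\delta^2K^\top\Pi K$, and the differences are kept with probability tending to one. Rule 3 never increases the potential. It therefore lowers the expected potential by at least $a\operatorname{tr}g(\delta^2K^\top\Pi K)-o(1)$.

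Combining these estimates with (4) and Lemma 3, the expected cost of a block plus its change in potential is at most
$$md\big(ah+O(h^2)\big)-a(2-\epsilon)\delta m+o(1).$$
The potential stays bounded over time. Dividing by the logarithmic block length $mh$ gives
$$\kappa_d\le ad-a(1-\epsilon/2)\sqrt d+O(\delta\sqrt d)+o(\sqrt d).$$
Since $\delta\le\epsilon$ and $\epsilon$ is arbitrary, (ii) follows. ∎

## 4 Lower Bound

**Theorem 2 (Lower Bound).**

*(i) Under Assumption 1, every anytime algorithm satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T\mid f\in\mathcal S]}{\sigma\sqrt T}\ge\kappa_d$$
*for every Borel set $\mathcal S$ of regular functions with positive prior probability. The same bound holds for $\mathbb E[R_T\mid f]$ for almost every regular $f$.*

*(ii) We have $\kappa_d\ge3d/\sqrt8$ and $\kappa_d\ge\sqrt2\,(d-\sqrt d)-O(d^{1/3})$.*

### 4.1 Reduction to the Limiting Problem

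Scarlett's proof reveals $f$ up to a binary shift. We instead reveal it up to a small Gaussian perturbation of its height and gradient near the maximizer. Hiding the height matters, because repeated queries at a single point then say nothing about the gradient. The following lemma is proved in Appendix D.

**Lemma 4.** *Let Assumption 1 hold, let $\mathcal S$ be as in Theorem 2, and let $\omega$ be positive, continuous and nonincreasing on $[1,N]$. For any algorithms, which may depend on $n$,*
$$\liminf_{n\to\infty}\frac1{\sigma\sqrt n}\sum_{t=1}^{n(N-1)}\omega\Big(1+\frac{t-1}n\Big)\mathbb E[r_t\mid f\in\mathcal S]\ \ge\inf_{\pi\text{ bounded}}\int_1^N\omega\,dL_\pi.$$

### 4.2 An Auxiliary Lemma

**Lemma 5.** *Let $\Psi(M,V)$ be quadratic in $M$ with coefficients smooth in $V\succ0$, and suppose that $|\Psi|\le C\mathcal E$. If $\ell+\mathcal L\Psi\ge\gamma$ for all $(M,V,u,G)$, then $\kappa_d\ge\gamma$.*

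*Proof.* By Lemma 1, it suffices to consider bounded controls on $[0,S]$ with cost at most $\gamma S$. For these, $V$ and $V^{-1}$ are bounded and $M$ has all moments, so Itô's formula holds in expectation.

By (2), $\int_0^S\mathbb E\mathcal E_s\,ds\le2\mathcal E_0+2\gamma S$. Hence some $S'\in[S-\sqrt S,S]$ has $\mathbb E\mathcal E_{S'}=O(\sqrt S)$. The cost is then at least
$$\gamma S'+\Psi_0-\mathbb E\Psi_{S'}=\gamma S-O(\sqrt S).\qquad∎$$

### 4.3 Proof of Theorem 2

**Part (i).** Suppose that $\mathbb E[R_T\mid f\in\mathcal S]\le\gamma\sigma\sqrt T+O(1)$ for all $T$. Apply Lemma 4 with $\omega(t)=2/\sqrt t$ and sum by parts. This gives
$$J(N)\le\gamma\int_0^{N-1}\frac{d\tau}{\sqrt{\tau(1+\tau)}}\le\gamma\log(4N),$$
so $\gamma\ge\kappa_d$.

If the almost-everywhere statement failed, there would be $\gamma<\kappa_d$ and $T_0$ such that the regular functions with $\mathbb E[R_T\mid f]\le\gamma\sigma\sqrt T$ for all $T\ge T_0$ have positive probability. Taking this set as $\mathcal S$ gives a contradiction.

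**All dimensions.** Take $\Psi=-\frac9{10}\operatorname{tr}V-\frac34A$. By (2),
$$\ell+\mathcal L\Psi=\tfrac1{10}\big|u+\tfrac52M\big|^2+\tfrac1{10}\|G\|^2+\operatorname{tr}\Big(\tfrac9{20}V+\tfrac58V^{-1}\Big)\ge\frac{3d}{\sqrt8},$$
using the arithmetic–geometric mean inequality on each eigenvalue. Lemma 5 gives the first bound in (ii).

**Large dimensions.** We use the fact that moving the center adds only rank-one information at each instant. Let $d\ge8$ and set
$$\eta=\sqrt{8/d},\qquad \epsilon=\eta^{1/3},\qquad b=a+\epsilon,\qquad B=(V+\epsilon I)^{-1}.$$
Define $X=M^\top BM$ and $Z=-M^\top Bu$. Since $BVB\preceq B$ and $Q\succeq uu^\top$,
$$\begin{aligned}\mathcal LX&=2M^\top B(M/4+u)-M^\top B(Q-V/2)BM+\operatorname{tr}(BV^{-2}Q)\\&\le X-2Z-Z^2+\operatorname{tr}(BV^{-2}Q).\end{aligned}$$
We also have
$$\eta(Z^2+2Z)\ge2bZ-b^2/\eta,\qquad I-\eta B\succeq VB,\qquad I-bB=(V-aI)B,$$
where the middle inequality uses $\eta\le\epsilon$. Therefore
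$$\ell-\eta\mathcal LX\ge M^\top VBM+2M^\top(V-aI)Bu+\operatorname{tr}\big[(I-\eta BV^{-2})Q\big]+\operatorname{tr}V^{-1}-\frac{b^2}\eta.$$
Minimizing over $M$ shows that the first two terms are at least $-u^\top(V-aI)^2BV^{-1}u$. This is in turn at least $-\operatorname{tr}[(V-aI)^2BV^{-1}Q]$. Hence
$$\ell-\eta\mathcal LX\ge\operatorname{tr}[\varphi(V)Q]+\operatorname{tr}V^{-1}-\frac{b^2}\eta,\qquad \varphi(v)=1-\frac{(v-a)^2}{v(v+\epsilon)}-\frac{\eta}{v^2(v+\epsilon)}.$$

Now let $F(v)=-\int_1^v\varphi$ and $\Psi=\operatorname{tr}F(V)-\eta X$. Then $|F(v)|\le C(v+1/v)$ and $X\le|M|^2/\epsilon$, so $\Psi$ is admissible in Lemma 5. By (2), the terms involving $Q$ cancel, leaving
$$\ell+\mathcal L\Psi\ge d\inf_{v>0}\Big(\frac1v+\frac{v\varphi(v)}2\Big)-\frac{b^2}\eta.$$
Because $a^2=2$,
$$\frac1v+\frac{v\varphi(v)}2=a+\frac{\epsilon(v-a)^2-\eta}{2v(v+\epsilon)}.$$
The last fraction is negative only when $|v-a|<\sqrt{\eta/\epsilon}=\epsilon$. Lemma 5 thus gives
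$$\kappa_d\ge ad-\frac{d\eta}{2(a-\epsilon)^2}-\frac{(a+\epsilon)^2}\eta=\sqrt2\,d-\sqrt{2d}-O(d^{1/3}).\qquad∎$$

### 4.4 Comparison with a Known Horizon

The same reductions give the baseline against which $\kappa_d$ is measured.

**Proposition 1.** *Suppose that the algorithm may depend on $T$. For each $\epsilon>0$, one can achieve $\limsup_T\mathbb E[R_T\mid f]/(\sigma\sqrt T)\le d+\epsilon$ for all regular $f$. Under the conditions of Theorem 2, one always has $\liminf_T\mathbb E[R_T\mid f\in\mathcal S]/(\sigma\sqrt T)\ge d$.*

*Proof.* Since $\mathcal E\ge2d$, Lemma 1 and (2) show that every bounded policy has
$$L_\pi(N)=\tfrac12\big(\sqrt N\,\mathbb E\mathcal E_{\log N}-\mathcal E_0\big)\ge d\sqrt N-O(1).$$
Conversely, use $c=0$ and $G=N^{1/4}I$ on $[1,2]$. Then stop probing and stay at the posterior mean, clipped at a large radius. This gives $L_\pi(N)\le d\sqrt N+O(1)$. Apply Lemma 2, and Lemma 4 with $\omega=1$, taking $n\sim T/(N-1)$ and $N$ large. ∎

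## 5 Conclusion and Discussion

At a nondegenerate interior maximum, not knowing the horizon multiplies the optimal regret by exactly $\kappa_d/d$. This factor is the same for all smooth priors with full support. It is always at least $3/\sqrt8$, and it equals $\sqrt2\,(1-d^{-1/2})+o(d^{-1/2})$ in high dimension.

We have not found a closed form for $\kappa_d$ in any fixed dimension. Our results do not cover boundary maximizers, and they do not say how large $T$ must be relative to $d$. It would also be interesting to know whether a standard acquisition function attains the second-order term.

## Appendix A. Proof of Lemma 1

Given a policy, define
$$\bar c_t=\frac1t\int_1^tc_\tau\,d\tau,\qquad \Lambda_t=aI+\int_1^t(c_\tau c_\tau^\top+G_\tau^\top G_\tau)\,d\tau-t\,\bar c_t\bar c_t^\top.$$
At grid times, $\Lambda_t$ is the posterior precision of $\theta$, obtained as a Schur complement in the joint precision of $(\mu,\theta)$. Differentiation gives $\dot\Lambda=(c-\bar c)(c-\bar c)^\top+G^\top G$.

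Given the past, the increment of the posterior mean over a grid interval $[t,t']$ is $N(0,\Lambda_t^{-1}-\Lambda_{t'}^{-1})$. For adapted step processes $(c,G)$, the same transition law is produced by
$$d\hat\theta=\Lambda^{-1}\big((c-\bar c)\,dW^0+G^\top dW\big),\qquad\hat\theta_1=0.\tag{5}$$
In both models, $2\,dL/dt=\mathbb E[|c-\hat\theta|^2+\|G\|^2+\operatorname{tr}\Lambda^{-1}]$. This expectation is unchanged if $\hat\theta$ and $\Lambda$ are evaluated at the left endpoint of the interval.

Each model can imitate the other, by drawing the next $(c,G)$ from its conditional law given the earlier choices and grid values of $\hat\theta$. So policies and adapted step processes have the same achievable losses.

Every progressively measurable, square-integrable $(c,G)$ is an $L^2$ limit of bounded adapted step processes. Along such a sequence, $\Lambda$ converges uniformly in probability, while $\Lambda^{-1}\preceq I/a$. Hence the integrands in (5) converge in $L^2$, and the costs converge.

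Finally, put $s=\log t$ and
$$V=t^{-1/2}\Lambda,\qquad M=t^{1/4}(\bar c-\hat\theta),\qquad u=t^{1/4}(c-\bar c),$$
and multiply $G$ by $t^{1/4}$. This gives (1) and the cost $\ell$. The map $c\mapsto u$ is a bijection that preserves square integrability and boundedness. ∎

## Appendix B. Proof of Lemma 2

Any query outside $D$ is projected onto $D$. Fix a regular $f$. Events of probability $o(1/n)$ contribute $o(1)$ to the expected regret, so we may discard them. Constants $C$ depend only on $d$.

**Coarse search.** Let $q=\lceil n^{1/(4d+24)}\rceil$. Sample each point of $\{0,1/q,\dots,1\}^d$ exactly $q^6$ times, which takes $O(n^{1/4})$ rounds. Let $z$ be the grid point with the largest sample mean. Let $\hat H$ be minus the matrix of central second difference quotients of the sample means at $z$. If this is undefined or not positive definite, set $\hat H=I$.

With probability $1-o(1/n)$, all sample means have error at most $q^{-5/2}$. On this event, $z=x^*+o(1)$ and $\hat H=H+o(1)$.

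**Newton steps.** Let $j_0=\lfloor\frac12\log_2n\rfloor$. For $j=j_0,\dots,1,0$, put $n_j=2^{-j}n$ and $\rho_j=(\sigma^2/n_j)^{1/4}$. Sample each of the $2d$ points $z\pm\sqrt{da}\,\rho_j\hat H^{-1/2}e_i$ exactly $\lceil n_j/2d\rceil$ times. Let $\hat g$ be the central difference estimate of $\hat H^{-1/2}\nabla f(z)$, and replace $z$ by $z+\hat H^{-1/2}\hat g$.

Let $\varepsilon_j=\hat H^{1/2}(x^*-z)$ be the error before step $j$. As long as it is $o(1)$, Taylor's theorem gives
$$\varepsilon_{j-1}=o(|\varepsilon_j|+\rho_j)+\rho_j\zeta_j,\tag{6}$$
where the $\zeta_j$ are independent $N(0,(1/a+o(1))I)$. Discard the event that some $|\zeta_j|$ exceeds $\log n$. Since $\rho_j=O(n^{-1/8})$, all the errors are then $o(1)$ by induction.

Iterating (6) gives $|\varepsilon_j|\le8^{j-j_0}o(1)+\rho_j\chi_j$, where $\mathbb E\chi_j^4\le C$. The expected regret of these steps is therefore at most
$$C\sum_jn_j\big(\mathbb E|\varepsilon_j|^2+\rho_j^2\big)\le C\sigma\sqrt n+o(\sqrt n).$$
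Write $\rho=\rho_0$, and let $\theta=\varepsilon_{-1}/\rho$ be the rescaled final error. By (6), its law converges in total variation to $N(0,I/a)$, and its fourth moment on the retained event is bounded.

**Reference level.** Sample the final point $z$ another $n$ times, and let $\bar y$ be the mean. This costs at most $C\sigma\sqrt n$ in expectation. The variable $\mu=(f(z)-\bar y)/\rho^2$ is standard normal and independent of the past.

**Imitating the policy.** To query a virtual point $w$, query $z+\rho\hat H^{-1/2}w$ and convert the response $y$ to $(y-\bar y)/\rho^2+|w|^2/2$. The converted response has noise variance $n$ and mean
$$\mu+\theta\cdot w+o(1)(|w|^2+|\theta|^2).$$
The regret of the query is $(1+o(1))\rho^2|w-\theta|^2/2$.

For an interval of length $\Delta$ with choice $(c,G)$, cycle $\lceil n\Delta/2d\rceil$ times through the points $c\pm\sqrt d\,g_i$, where $g_i$ are the rows of $G$. Pass the overall mean response to $\pi$ as $Y$. Pass the difference of the two mean responses for row $i$, divided by $2\sqrt d$, as $Y'_i$.

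Conditionally, these observations are independent Gaussians. Their means are correct up to $o_P(1)$ and their variances up to $o(1)$. There are finitely many intervals, so the joint law of $\theta$ and the choices converges in total variation to its law under $\pi$.

The average of $|w-\theta|^2$ over a cycle is $|c-\theta|^2+\|G\|^2$. This is uniformly integrable, because $\pi$ is bounded and $\theta$ has a bounded fourth moment. Since $n\rho^2=\sigma\sqrt n$, the first $n(\tau-1)$ rounds of this phase have expected regret $\sigma\sqrt n(L_\pi(\tau)+o(1))$. Monotonicity in $\tau$ and continuity of $L_\pi$ make this uniform in $\tau$. ∎

## Appendix C. Proof of Lemma 3

For a power series $\beta$, let $T_m(\beta)$ be the lower triangular Toeplitz matrix of its first $m$ coefficients. The map $T_m$ is multiplicative. Write $\langle\cdot\rangle$ for the average over $|z|=1$.

We use the Avram–Parter theorem (Parter, 1986; Avram, 1988). For $\beta$ analytic near the closed unit disc and $\Phi$ continuous, it states that the mean of $\Phi$ over the singular values of $T_m(\beta)$ tends to $\langle\Phi(|\beta|)\rangle$ as $m\to\infty$.

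Let $P$ be a real polynomial with $P(1)=0$, and take $K=T_m(ze^P/(1-z))$. Note that $K_0=T_m(z/(1-z))$. On the unit circle, put $p=2\operatorname{Re}P$ and $w=\delta^2/|1-z|^2$.

**The cost term.** The function $z(e^P-1-P)/(1-z)^2$ is entire and vanishes at zero, so its average is zero. On the circle, $|1-z|^2=-(1-z)^2/z$. With Parseval's identity, these facts give
$$\frac{\delta^2}m\|K-K_0\|^2\le\big\langle w|e^P-1|^2\big\rangle=\big\langle w(e^p-1-p)\big\rangle.$$

**The gain term.** For $0<r<1$, let
$$K_r=T_m\Big(\frac{ze^P}{1-rz}\Big)=K\,T_m\Big(\frac{1-z}{1-rz}\Big).$$
The last factor has operator norm at most $2/(1+r)$. So the singular values of $\Pi K$ are at least $(1+r)/2$ times those of $\Pi K_r$. By interlacing, $\Pi K_r$ and $K_r$ have the same limiting singular value distribution. Applying the Avram–Parter theorem to $K_r$, and then Fatou's lemma as $r\uparrow1$, gives
$$\liminf_{m\to\infty}\frac1m\operatorname{tr}g(\delta^2K^\top\Pi K)\ge\langle g(we^p)\rangle.$$

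**Choosing the filter.** Define $\Theta(w,p)=g(we^p)-w(e^p-1-p)$. It remains to make $\langle\Theta(w,p)\rangle>(2-\epsilon)\delta$.

Write $z=e^{i\alpha}$. Every even trigonometric polynomial vanishing at $\alpha=0$ is a possible $p$. By $C^1$ approximation and dominated convergence, we may instead use $p(\alpha)=p_0(|\alpha|/\delta)$, where $p_0$ is smooth and compactly supported in $(0,\infty)$.

Substitute $\alpha=\delta x$, so that $w\to x^{-2}$ as $\delta\to0$. Uniform convergence on the support of $p_0$, and Fatou's lemma elsewhere, give
$$\liminf_{\delta\to0}\frac{\langle\Theta(w,p)\rangle}\delta\ge\frac1\pi\int_0^\infty\Theta\big(x^{-2},p_0(x)\big)\,dx.\tag{7}$$

With $\lambda=we^p$, we have $\partial_p\Theta=w-\lambda^3/(1+\lambda)^2$. Thus $\Theta(w,\cdot)$ is nonnegative and increasing on $[0,p^*]$, where its maximizer $p^*$ is given by
$$w=\frac{\lambda^3}{(1+\lambda)^2},\qquad p^*=2\log\Big(1+\frac1\lambda\Big)=\int_\lambda^\infty\frac{2\,d\lambda'}{\lambda'(1+\lambda')}.$$
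The maximum value $\Theta^*(w)=g(\lambda)-\lambda+w+w\log(\lambda/w)$ tends to zero as $w\downarrow0$, and its derivative in $w$ is $p^*$. Two applications of Tonelli's theorem give
$$\int_0^\infty\Theta^*(x^{-2})\,dx=\int_0^\infty\frac{p^*(w)}{\sqrt w}\,dw=\int_0^\infty\frac{4\sqrt\lambda}{(1+\lambda)^2}\,d\lambda=2\pi.$$
Let $p_0$ increase to $p^*(x^{-2})$ through smooth cutoffs. By monotone convergence, the right side of (7) tends to $2$. ∎

## Appendix D. Proof of Lemma 4

Let $J_\omega$ be the infimum in the lemma, and write $\|c\|_\omega^2=\int_1^N\omega|c_t|^2dt$.

**Truncating the loss.** Consider a bounded policy with $G=0$, and let $L=\frac12\|c-\theta\|_\omega^2$. Modify it to use $c=0$ from the first interval on which its accumulated norm would exceed $b$. Let $L'$ be the new loss, so that $\mathbb EL'\ge J_\omega$.

Fix $\beta\in(0,0.4)$. If $\|\theta\|_\omega\le\beta b$, the triangle inequality gives
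$$L'\le\Big(\frac{1+\beta}{1-\beta}\Big)^2\min\{L,b^2\},$$
whether or not the switch occurs. Otherwise $L'\le\frac12(1+1/\beta)^2\|\theta\|_\omega^2$, and the expected contribution of this case vanishes as $b\to\infty$. Hence, for any $\epsilon_0>0$, we can fix $b$ such that all bounded policies with $G=0$ satisfy
$$\mathbb E\min\{L,b^2\}\ge J_\omega-\epsilon_0.\tag{8}$$

**Local coordinates.** Fix $\epsilon\in(0,1)$ and a regular $f_\circ$, with maximizer $x_\circ$ and negative Hessian $H$ there. We claim that there are an open ball $\mathcal U\ni f_\circ$ of regular functions and linearly independent $\phi_0,\dots,\phi_d\in\mathcal H$ such that $\psi=(\phi_1,\dots,\phi_d)/\phi_0$ has the following properties.

- (a) $0<\phi_0\le1$ and $|\psi|\le1$ on $D$.
- (b) For $f\in\mathcal U$ and $x\in D$, we have $\max f-f(x)\ge\frac{1-\epsilon}2|\psi(x)-\psi_*(f)|^2$, where $\psi_*(f)=\psi(x^*(f))$.
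- (c) On $\mathcal U$, the derivative of $\psi_*$ along $\phi_i$ is within $\epsilon$ of $e_i$ for $i\ge1$, and within $\epsilon$ of $0$ for $i=0$.

To prove the claim, choose a closed ball around $x_\circ$ on which $-\nabla^2f_\circ\succ(1-\epsilon/2)H$. Outside this ball, the regret is bounded below by a positive constant. Consider first the choice $\phi_0=1$ and
$$\psi(x)=\eta\tanh\big(H^{1/2}(x-x_\circ)/\eta\big),$$
with $\tanh$ applied coordinatewise and $\eta$ small.

This map is 1-Lipschitz for the norm $|H^{1/2}\cdot|$, which gives (b) inside the ball. Its range is small, which gives (b) outside. By the implicit function theorem, $\psi_*$ is continuously differentiable, and its derivative along $\phi$ at $f_\circ$ is $D\psi(x_\circ)H^{-1}\nabla\phi(x_\circ)$. This gives (c).

The curvature, Lipschitz, range and derivative bounds all have slack. They therefore survive small $C^2$ perturbations of $f_\circ$ and of the $\phi_i$. Assumption 1 lets us move the $\phi_i$ into $\mathcal H$ while keeping $\phi_0\le1$, which proves the claim.

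Since $C^2(D)$ is separable, $\mathcal S$ splits into countably many Borel pieces, each contained in such a ball $\mathcal U$. By Fatou's lemma, it suffices to bound each piece of positive probability. So assume $\mathcal S\subseteq\mathcal U$.

**Perturbing the function.** Draw $f$ from the prior conditioned on $\mathcal S$, and draw $(\mu,\theta)$ independently as in Section 2.3. With $\rho=(\sigma^2/n)^{1/4}$, set
$$\tilde f=f+\rho^2\phi_0\,(\mu+\theta\cdot w),\qquad w(x)=\frac{\psi(x)-\psi_*(f)}\rho.$$

We show that the law of $\tilde f$ converges in total variation to that of $f$. Under the prior, $f=f^\perp+\sum_i\xi_i\phi_i$, where $\xi\in\mathbb R^{d+1}$ is a nondegenerate Gaussian vector independent of $f^\perp$. Given $(f^\perp,\mu,\theta)$, the perturbation is the map
$$\xi\mapsto\xi+\big(\rho^2\mu-\rho\,\theta\cdot\psi_*(f),\ \rho\theta\big).$$
By (a) and (c), it tends to the identity in $C^1$ on the open convex set $\{\xi:f\in\mathcal U\}$. Such maps move any fixed absolutely continuous law by $o(1)$ in total variation. For continuous compactly supported densities this follows by a change of variables, and the general case follows by $L^1$ approximation. Averaging over $(f^\perp,\mu,\theta)$ proves the assertion.

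**Extracting a policy.** For fixed $f$, running the algorithm on $\tilde f$ defines a bounded policy with intervals of length $1/n$, probes $G=0$, and centers $w(x_t)$. Indeed, $f(x_t)+\rho^2\phi_0(x_t)Y$ has mean $\tilde f(x_t)$ and variance $\phi_0(x_t)^2\sigma^2\le\sigma^2$. The policy can add the missing noise and pass the result to the algorithm.

With probability tending to one, $\tilde f\in\mathcal U$. In that case (c) gives
$$\psi_*(\tilde f)=\psi_*(f)+\rho\tilde\theta,\qquad|\tilde\theta-\theta|\le C\epsilon(|\theta|+\rho|\mu|).$$
Let $\Xi$ be the weighted regret in the lemma, divided by $\sigma\sqrt n$. By (b), the monotonicity of $\omega$, and the identity $\rho^2/(\sigma\sqrt n)=1/n$, the run on $\tilde f$ has
$$\Xi\ge\tfrac{1-\epsilon}2\|c-\tilde\theta\|_\omega^2.$$

The function $\min\{\frac12\|c-\theta\|_\omega^2,b^2\}$ is Lipschitz in $\theta$, with a constant depending only on $(b,\omega,N)$. Using (8) and the convergence in total variation, the run on $f$ therefore satisfies
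$$\liminf_{n\to\infty}\mathbb E\min\{\Xi,b^2\}\ge(1-\epsilon)(J_\omega-\epsilon_0-C'\epsilon),$$
where $C'$ depends only on $(b,\omega,N,d)$. The same bound thus holds for the original set $\mathcal S$. Letting $\epsilon\to0$ and then $\epsilon_0\to0$ completes the proof. ∎
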